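# How Rich Is Sufficiently Rich?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a hypothesis space, and how many examples, are needed before a thresholded empirical risk minimizer classifies as well as the best large margin classifier. No assumption is made on the distribution, and the radius and the threshold are tuned optimally. We show that a distribution-free rate exists for every calibrated convex loss and every universal kernel. We then determine this rate, up to constants, for the square and logistic losses with a Gaussian kernel of fixed width. With $\ell$ examples it is $\log\log^*\ell/\log^*\ell$, where $\log^*$ is the iterated logarithm. Accuracy $\epsilon$ therefore takes a number of examples which is a tower of exponentials of height $\Theta(\epsilon^{-1}\log\epsilon^{-1})$, against a polynomial number for the hinge loss. The lower bound holds on the real line, with a Bayes rule which is a threshold with a wide margin.

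## 1 Introduction

Kernel classifiers minimize a convex empirical risk over a ball of a Reproducing Kernel Hilbert Space (RKHS) and threshold the result. Rosasco et al. (2004) compared loss functions in this setting through upper bounds on the estimation error. They found nearly equal rates for the hinge and logistic losses. They also argued that thresholding costs the hinge loss nothing once the ball is sufficiently rich, meaning that it contains the minimizer of the expected risk.

How rich must the ball be if we only want to classify well? The risk minimizer can be arbitrarily irregular even when the Bayes rule is simple. The usual consistency arguments (Zhang, 2004; Steinwart, 2005; Bartlett et al., 2006) approximate this minimizer, so they give no uniform answer. We ask instead when some ball yields a classifier as good as the best classifier with a given margin.

For hinge-type losses, polynomial bounds follow from the methods of Kalai et al. (2008) and Shalev-Shwartz et al. (2011). For the square loss, the guarantees we know either lose a constant factor in front of the optimal error (Kalai et al., 2008) or concern special classes (Heidari and Szpankowski, 2023). Known lower bounds concern linear predictors (Long and Servedio, 2010; Ben-David et al., 2012), or show that all kernel methods need samples exponential in a power of the inverse margin in high dimension (Daniely et al., 2014). They do not settle the dependence on the accuracy when the margin and the dimension are fixed.

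We obtain two results. First, every calibrated convex loss has a distribution-free rate. Second, for a fixed Gaussian kernel we find the exact order of this rate for a class of losses which includes the square and logistic losses. The hinge and logistic losses turn out to differ by a polynomial against a tower.

Several ideas are borrowed. The upper bound starts from the energy increment argument of Szemerédi (1978), which Błasiok et al. (2024) applied to risk minimizers over nested classes of neural networks. The lower bound follows Gowers (1997) in placing one obstruction at each scale of a tower. Each obstruction combines a few points which mislead a linear fit, in the spirit of Long and Servedio (2010), with a light layer of random labels which controls the derivatives of a polynomial, as in Daniely et al. (2014).

Section 2 sets up the problem. Section 3 proves the upper bounds and Section 4 the matching lower bound. Section 5 discusses the scope of the results.

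## 2 Preliminaries

We first define the quantity to be estimated and then collect what we need about the kernel and the loss.

### 2.1 Notation

Let $P$ be a probability measure on $X\times\{-1,1\}$, where $X=[-1,1]^d$, and let $D$ be a sample of $\ell$ independent pairs from $P$. We write $\hat P$ and $\hat E$ for the empirical measure and mean. For a convex loss $V:\mathbb R\to[0,\infty)$, let
$$I[f]=E\,V(yf(x)),\qquad I_{emp}[f]=\hat E\,V(yf(x)),\qquad \mathrm{err}(f)=P(\operatorname{sgn}f(x)\ne y),$$
with $\operatorname{sgn}0=1$.

Let $\mathcal H_R$ be the ball of radius $R$ in the RKHS $\mathcal H$ of a kernel $K$, and let $f_R$ minimize $I$ on $\mathcal H_R$. Let $f_{D,R}$ be the minimizer of $I_{emp}$ on $\mathcal H_R$ which has least norm. It is a linear combination of the functions $K(\cdot,x)$ with $x$ in the sample.

Fix $0<\gamma\le1/4$. Our benchmark is
$$\mathrm{opt}=\inf\{P(yh(x)<\gamma):\ h\text{ is 1-Lipschitz}\},$$
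which is at most the $\gamma$-margin error of every halfspace. We study
$$\mathcal E_\ell(V)=\sup_P\Big(E_D\inf_{R>0,\ \theta\in\mathbb R}\mathrm{err}(f_{D,R}-\theta)-\mathrm{opt}\Big).$$

The number $\log^*\ell$ counts how many times the logarithm must be applied to $\ell$ to reach a value at most 1. The letter $C$ denotes positive constants which depend only on $V,K,d,\gamma$ and may change from line to line. We always take $\ell$ large.

### 2.2 RKHS and hypothesis space

Except in Fact 2, $K(x,x')=\exp(-|x-x'|^2/2\sigma^2)$ with $\sigma>0$ fixed. Then $\mathcal H$ consists of analytic functions and is dense in $C(X)$. Let $\mathcal N_R(\eta)$ be the covering number of $\mathcal H_R$ in the sup norm. The following properties are standard.

**Lemma 1.**

*(a) If $f\in\mathcal H_R$ and $p$ is its Taylor polynomial of degree less than $k$ at $c\in X$, then $|f(x)-p(x)|\le CR\min(|x-c|^k,e^{-k})$ on $X$.*

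*(b) If $n\ge2$ and $p$ is a polynomial of degree at most $n$ with $\|p\|_\infty\le e^n$, then some $g\in\mathcal H$ has $\|g-p\|_\infty\le e^{-n}$ and $\|g\|_{\mathcal H}\le e^{Cn\log n}$.*

*(c) If $R\ge2\eta$, then $\log\mathcal N_R(\eta)\le C\log^{d+1}(R/\eta)$.*

**Proof.** By the reproducing property, directional derivatives of $f$ of order $k$ are at most $R\sigma^{-k}\sqrt{(2k-1)!!}$. The Taylor remainder is thus at most $R(\sqrt2|x-c|/\sigma)^k/\sqrt{k!}$, which gives (a). Rounding the Taylor coefficients gives (c); see also Zhou (2002).

For (b), let $G(x)=e^{-|x|^2/2\sigma^2}$. The functions $G(x)x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). A Taylor polynomial $T$ of $1/G$ of degree $Cn$ satisfies $\|GT-1\|_\infty\le e^{-2n}$. The coefficients of $Tp$ are at most $e^{Cn}$, so $g=GTp$ has the required properties. QED.

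### 2.3 Loss functions

A convex loss is *calibrated* if it is differentiable at 0 with $V'(0)<0$. We call a calibrated loss *regular* if it is differentiable everywhere, $V''(0)$ exists and is positive, and $V(t)\le C(1+|t|)^q$ for some integer $q\ge1$. The square, logistic and squared hinge losses are regular. The hinge loss is not.

Positive rescalings of $V$ and of its argument leave $\mathcal E_\ell$ unchanged. We therefore assume $V'(0)=-1$ and, for regular losses, $V''(0)=1$. In particular, $V(t)\ge V(0)-t$.

Let $L_T$ be the Lipschitz constant of $V$ on $[-T,T]$. For a regular loss, $1\le L_T\le CT^q$ when $T\ge1$. The Lemma of Rosasco et al. (2004) states that, if $K(x,x)\le 1$,
$$\mathrm{Prob}\Big\{\sup_{\mathcal H_R}|I-I_{emp}|>\eta\Big\}\le2\,\mathcal N_R\Big(\frac{\eta}{4L_R}\Big)e^{-\ell\eta^2/8B^2},\qquad B=RL_R+V(0).\tag{1}$$
Its proof uses only that the loss is $L_R$-Lipschitz with values in $[0,B]$.

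When the label has mean $m$, the risk of predicting $t$ is
$$V_m(t)=\tfrac{1+m}2V(t)+\tfrac{1-m}2V(-t).$$
For $B\ge1$ put $\psi_B(m)=V(0)-\min_{|t|\le B}V_m(t)$, a truncated form of the transform of Bartlett et al. (2006). It is even and convex in $m$, and nondecreasing in $B$. For a calibrated loss it vanishes only at $m=0$. Moreover,
$$m^2/C\le\psi_B(m)\le V(0)|m|.\tag{2}$$
The right inequality always holds, because $V_m\ge(1-|m|)V_0\ge(1-|m|)V(0)$. The left one holds for regular losses, because $V_m(t)\le V(0)-mt+Ct^2$ on $[-1,1]$.

## 3 Misclassification bounds for convex loss functions

We begin with the hinge loss, for comparison. The argument is essentially that of Kalai et al. (2008) and Shalev-Shwartz et al. (2011).

**Fact 1.** *For the hinge loss, $\mathcal E_\ell\le C(\log\ell)^{d+1}/\sqrt\ell$.*

**Proof.** Let $h$ be 1-Lipschitz. Clip $h/\gamma$ to $[-1,1]$ and approximate it within $1/2$ by a Bernstein polynomial $p$ of degree $C$, with $|p|\le1$. Let $n$ be the least odd integer above $8\log\ell$, and let $M_n(t)$ be the expected majority of $n$ independent signs of mean $t$. This is an odd polynomial, bounded by 1 on $[-1,1]$. By Hoeffding's inequality it is at least $1-2/\ell$ on $[1/2,1]$.

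Lemma 1(b), applied to $M_n\circ p$, gives $g\in\mathcal H_R$ with $R=\exp(\log^2\ell)$ and $I[g]\le2P(yh<\gamma)+C/\ell$. Let $\bar f$ be $f_{D,R}$ clipped to $[-1,1]$. Then $I_{emp}[\bar f]\le I_{emp}[g]$. Applying (1) to the clipped loss, with $L_R=1$ and $B=2$, we get
$$E_DI[\bar f]\le2\,\mathrm{opt}+C(\log\ell)^{d+1}/\sqrt\ell.$$
The average of $\mathrm{err}(f_{D,R}-\theta)$ over $\theta\in[-1,1]$ equals $I[\bar f]/2$. QED.

Now let $V$ be regular. We look for radii at which the minimizer cannot be improved by replacing it with constants on some cubes of a grid.

Let $\xi>0$ be small, with $1/\xi$ an integer. Put $B_0=1/\xi$ and $B_j=\exp\exp\exp B_{j-1}$. Let $s_j$ be the largest power of 2 not exceeding $B_j^{-q-4}$. Partition $\mathbb R^d$ into nested dyadic grids of sides $s_j$, all shifted by one independent uniform vector $\omega\in[0,1]^d$. Let $\mathcal F_j$ be generated by $\omega$ and by the cube of side $s_j$ containing $x$. For $f\in\mathcal H_{B_j}$, the functions $f$ and $V(\pm f)$ oscillate by at most $\xi^2$ on such a cube.

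**Lemma 2.** *For every $P$ and $j\ge1$ there is $R\le B_j$ with the following property. If $f\in\mathcal H_R$ and $I[f]\le I[f_R]+\xi$, then*
$$E[\chi V(yf(x))]\le E[\chi V(yt)]+C\xi$$
*for all $\mathcal F_{j-1}$-measurable $\chi\in[0,1]$ and $t\in[-B_{j-1},B_{j-1}]$.*

**Proof.** Write $B=B_{j-1}$. The radii $\exp\exp(2^iB)$, $0\le i\le1/\xi$, are at most $B_j$. Since $I[f_R]$ is nonincreasing in $R$ and lies in $[0,V(0)]$, two consecutive radii $R<R'$ of this list satisfy
$$I[f_R]-I[f_{R'}]\le\xi V(0).$$
Note that $\log R\ge e^B$ and $\log R'=(\log R)^2$.

Let $a(x)=E_\omega\chi$ and $b(x)=E_\omega[\chi t]$. Two points lie in different cubes with probability at most $\sqrt d\,|x-x'|/s_{j-1}$, so $a$ and $b$ are $B^C$-Lipschitz. Both can therefore be approximated within $\xi/8$ by polynomials of degree $B^C$. Choose a polynomial $\tilde a$ of this degree with $a/2\le\tilde a\le a/2+\xi$, and put
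$$g_0=(1-\tilde a)f+b/2.$$
At each point, $g_0$ is an average of $f$, the values of $t$, and 0. The respective total weights are $1-\tilde a$, $a/2$ and $\tilde a-a/2$. By convexity,
$$I[g_0]\le I[f]-\tfrac12E\big[\chi\big(V(yf)-V(yt)\big)\big]+\xi V(0).$$

By Lemma 1(a), $(1-\xi)g_0$ is within $\xi/2$ of a polynomial of degree at most $3\log R$. By Lemma 1(b), it is within $\xi$ of some $g$ with
$$\log\|g\|_{\mathcal H}\le C\log R\log\log R\le\log R'.$$
Since $g=(1-\xi)g_0+\xi g_1$ with $|g_1|\le1$, convexity gives $I[g]\le I[g_0]+C\xi$. On the other hand, $I[g]\ge I[f_{R'}]\ge I[f]-C\xi$. These inequalities prove the claim. QED.

Combining this lemma with the usual comparison between surrogate and classification risks would give the rate $(\log^*\ell)^{-1/2}$. A stopping time argument removes the square root at the price of a logarithm.

**Theorem 1.** *For every regular loss, $\mathcal E_\ell(V)\le C\log\log^*\ell/\log^*\ell$.*

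**Proof.** Let $\epsilon$ be small, $\xi=1/\lceil\epsilon^{-3}\rceil$ and $J=\lceil C_1\epsilon^{-1}\log(1/\epsilon)\rceil$, with $C_1$ a large constant. It suffices to show that $\mathcal E_\ell\le3\epsilon$ when $\log^*\ell\ge4J$.

In this case $B_J\le\log\ell$. By (1), with probability at least $1-\epsilon$ we have $|I-I_{emp}|\le\xi/2$ on $\mathcal H_{B_J}$. Fix such a sample. For $1\le j\le J$, let $f_j$ be the empirical minimizer at the radius given by Lemma 2. The lemma applies to $f_j$.

Let $\tilde f_j$ be the infimum of $f_j$ on the cube of side $s_j$ containing $x$, and define
$$m_j=E[y\mid\mathcal F_j],\qquad\Psi_j=\psi_{B_j}(m_j),\qquad S_j=\{\tilde f_j\operatorname{sgn}m_j\le\xi\},$$
$$e_j=E[|m_j|1_{S_j}],\qquad G_j=\tfrac12(E|m_j|-E|m_0|).$$
Then $m_j$ is a martingale, $\Psi_j$ is a submartingale, and $0\le G_j\le1/2$.

For $\theta$ uniform in $[0,\xi]$, the signs of $f_j-\theta$ and $\tilde f_j-\theta$ differ with probability at most $\xi$. Outside $S_j$, the latter sign is that of $m_j$. Also $(1-E|m_0|)/2\le\mathrm{opt}$, since no cube of side $s_0$ meets both $\{h\ge\gamma\}$ and $\{h\le-\gamma\}$ when $h$ is 1-Lipschitz. Hence
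$$\inf_\theta\mathrm{err}(f_j-\theta)\le\tfrac12(1-E|m_j|)+e_j+\xi\le\mathrm{opt}+e_j-G_j+\xi.\tag{3}$$

We have $V_{m_j}(\tilde f_j)\ge V(0)-\Psi_j$ everywhere. On $S_j$ we have $V_{m_j}(\tilde f_j)\ge V(0)-m_j\tilde f_j\ge V(0)-\xi$. Apply Lemma 2 with $t$ the least minimizer of $V_{m_{j-1}}$ on $[-B_{j-1},B_{j-1}]$. For every $\mathcal F_{j-1}$-measurable $\chi\in[0,1]$, this gives
$$E[\chi1_{S_j}\Psi_j]\le E[\chi(\Psi_j-\Psi_{j-1})]+C\xi.\tag{4}$$

By (3), we are done if $e_j\le G_j+\epsilon$ for some $j$. Suppose there is no such $j$. For $\delta=2^i\epsilon\le1$ with $i\ge0$, let $\mathcal J_\delta$ be the set of $j$ with $\delta\le G_j+\epsilon<2\delta$. These sets cover $\{1,\dots,J\}$, and $e_j>\delta$ on $\mathcal J_\delta$. We bound their sizes.

Put $\rho_j=\max(\delta,|m_{j-1}|)$. Checking the two cases of the maximum shows that
$$|m_j|\le\delta/2+2\big(m_j^2+(m_j-m_{j-1})^2\big)/\rho_j.$$
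The submartingale $\Phi_j=\Psi_j+m_j^2$ satisfies $0\le\Phi_j\le C|m_j|$. Using (2), and (4) with $\chi=\delta/\rho_j$, we obtain
$$e_j\le\delta/2+C\,E[(\Phi_j-\Phi_{j-1})/\rho_j]+C\xi/\delta.\tag{5}$$

Assume $\mathcal J_\delta$ is nonempty and let $n$ be its largest element. For $s\ge\delta$, let $\tau$ be the first index with $|m_\tau|\le s$. By the submartingale property and optional stopping,
$$\sum_{j=1}^nE\big[(\Phi_j-\Phi_{j-1})1_{|m_{j-1}|\le s}\big]\le E[(\Phi_n-\Phi_\tau)1_{\tau<n}]\le C\,E[|m_n|1_{\tau<n}],$$
$$E[|m_n|1_{\tau<n}]\le s+E|m_n|-E|m_{\tau\wedge n}|\le s+2G_n\le5s.$$
Since $1/\rho_j=\int_\delta^\infty1_{|m_{j-1}|\le s}\,s^{-2}ds$, it follows that
$$\sum_{j=1}^nE[(\Phi_j-\Phi_{j-1})/\rho_j]\le C\int_\delta^\infty\min(1,5s)\,s^{-2}ds\le C\log(4/\delta).$$

Every term of this sum is nonnegative, and the last term of (5) is at most $\delta/4$. Summing (5) over $\mathcal J_\delta$ gives $|\mathcal J_\delta|\le C\delta^{-1}\log(4/\delta)$. Summing over $\delta$ gives $J\le C\epsilon^{-1}\log(1/\epsilon)$, which is false for $C_1$ large. QED.

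**Remark.** The radii used above come from a list of $O(J/\xi)$ values which does not depend on $P$. Choosing the radius and the threshold on $\ell$ further examples therefore attains the same rate.

The existence of a rate requires much less.

**Fact 2.** *Let $K$ be any continuous kernel whose RKHS is dense in $C(X)$, and let $V$ be any calibrated convex loss. Then $\mathcal E_\ell(V)\to0$.*

**Proof.** Rescale so that $K(x,x)\le1$. Fix $\xi$, put $B_0=1$, and choose $B_j$ and $s_j$ inductively and independently of $P$. The functions $(1-\xi)E_\omega t$, with $t$ as in Lemma 2, form a precompact set. Take $B_j\ge B_{j-1}$ so large that all of them are within $\xi$ of $\mathcal H_{B_j}$. By equicontinuity, take decreasing dyadic $s_j<\gamma/\sqrt d$ for which the oscillations of $f$ and $V(\pm f)$, $f\in\mathcal H_{B_j}$, are again at most $\xi^2$.

By convexity, Lemma 2 holds with $R=B_j$ and $\chi=1$. By (1), inequalities (3) and (4), the latter with $\chi=1$, then hold for all $j\le1/\xi$ with probability tending to one uniformly in $P$. Summing (4) and using Jensen's inequality, we find $j$ with
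$$\psi_1(e_j)\le E[1_{S_j}\Psi_j]\le C\xi.$$
Since $\xi$ is arbitrary, (3) gives the claim. QED.

## 4 A matching lower bound

In this section $V$ is regular. We construct a distribution on which every radius and every threshold fail. It is supported on the first coordinate axis, which we identify with $[-1,1]$.

The basic obstruction consists of three nearby groups of points, each with positive label mean, on which the best affine fit is negative at the leftmost group. Light guard points force the solution to be almost affine there over a very long range of radii. Two of the three groups contain smaller copies of the obstruction, so the same mass is used at many scales. Several such trees are interleaved so that their ranges of radii leave no gaps.

### 4.1 The distribution

**Constants.** Choose $t_0\in(0,1]$ with $V'(t_0)\le-1/2$, and put $A=250/t_0$. Since $V_m'(t)=t-m+o(|t|+|m|)$, there is $0<\beta\le5/A$ such that
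$$V_\mu'(-3\mu/2)\ge-3\mu,\qquad V_\mu'(10\mu)>8\mu,\qquad V_{-\epsilon}'(-\mu)\le-\mu/2\tag{6}$$
whenever $0<\mu\le2\beta$ and $0\le\epsilon\le\mu/10$. Put $\alpha=1/(100(q+1))$ and $Q=3+4/\alpha$.

**Scales.** Let $b_0$ be a large integer, independent of $\ell$. The constants $C$ below do not depend on $b_0$. For $i\ge1$ define
$$b_i=\min(2^{b_{i-1}},\lfloor\ell^\alpha\rfloor),\quad k_i=2b_i^2,\quad u_i=b_0\cdots b_{i-1},\quad r_i=e^{-u_i},\quad R_i=e^{b_{i-1}u_i}.$$
Let $i^*$ be the last index with $b_i=2^{b_{i-1}}$, and set
$$\Lambda=i^*+Q-2,\qquad J=\lceil\Lambda/Q\rceil,\qquad\epsilon=(\log J)/J.$$
Thus $J\asymp\log^*\ell$ and $\epsilon\asymp\log\log^*\ell/\log^*\ell$. Directly from the definitions,
$$k_i\le e^{2u_i},\qquad R_{i+1}=e^{k_iu_i/2},\qquad u_\Lambda\ge\lfloor\ell^\alpha\rfloor^{Q-3}\ge\ell^3.\tag{7}$$
For any prescribed $C_0$, taking $b_0$ and then $\ell$ large ensures that
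$$b_{i-1}\ge e^{C_0i^2}\quad(1\le i\le\Lambda),\qquad e^{19u_{i-Q}}\le b_{i-1}^{1/4}\quad(Q<i\le\Lambda).\tag{8}$$
To check the second inequality, let $h=i-Q\le i^*-2$. Induction gives $u_h\le b_h$, and $e^{19b_h}\le b_{h+1}^{28}\le b_{h+2}^{1/4}\le b_{i-1}^{1/4}$.

**Label means.** Put $\mu_j=\beta(1+\beta2^{-j})e^{-\epsilon j/2}$ for $0\le j\le J$. For $j\ge1$ put
$$w_j=\frac{\mu_{j-1}-\mu_j}{1-\mu_j},\qquad p_j=\frac{w_j}{A\mu_j^2},\qquad a_j=\frac{A\mu_j}{10}.$$
Computing $\mu_{j-1}/\mu_j$ shows that $w_j/\mu_j$ lies between $\frac12(\beta2^{-j}+\epsilon)$ and $4(\beta2^{-j}+\epsilon)$. Also $\beta\max(2^{-j},J^{-1/2})\le\mu_j\le2\beta$. For large $\ell$ we deduce
$$a_j\le1,\quad p_j,w_j\le\tfrac14,\quad\epsilon\le\frac{\mu_j}{10},\quad p_j\mu_j\ge\frac{\epsilon}{2A},\quad a_j,p_j,\mu_j\ge\frac{2^{-j}}C.\tag{9}$$

**Cells.** A *cell* of level $i\le\Lambda$, centre $c$ and weight $W$ is the interval $[c-r_i,c+r_i]$ together with a measure. Write $j=\lceil i/Q\rceil$ and $k=k_i$, and use the local coordinate $z=k^8(x-c)/r_i$. The measure has three parts.

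- The *guards* are the $k$ Chebyshev nodes $c+r_i\cos((2h-1)\pi/2k)$. Each has mass $k^{-10}/L_{k^9}$ on each label.
- The *lever* is the point $z=1$, with mass $w_jW$ and label $+1$.
- The *left child* has centre $z=-a_j$ and weight $p_jW$. The *right child* has centre $z=0$ and weight $(1-p_j-w_j)W$. If $i+Q\le\Lambda$, the children are cells of level $i+Q$. Otherwise they are single points with these masses and label mean $\mu_j$.

If all guards are omitted, each child has mass equal to its weight and label mean $\mu_j$. This follows by backward induction from $w_j+(1-w_j)\mu_j=\mu_{j-1}$.

**The measure.** Let $U_0=[-0.05,0.05]$, $U=[0.9,1]$ and $N=\lceil\sqrt\epsilon\,\ell\rceil$. Let $\nu$ be the sum of the following measures.

1. For $i=1,\dots,Q$, a cell of level $i$, weight 1 and centre $0.1+i/(20Q)$.
2. The image of item 1 under $(x,y)\mapsto(-x,y)$.
3. A unit mass at $x_-=-0.8$ with label mean $-\epsilon$, and a unit mass at $0.8$ with label mean 0.
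4. A unit mass with label mean 0, spread equally over the $N+1$ *anchors* which divide $U_0$ into $N$ equal *gaps*.
5. Uniform masses $\epsilon$ on $U_0$ and on $U$ with label $+1$, and on $-U$ with label $-1$.

From now on, "cell" refers to item 1 and its descendants. There are at most $2^i$ cells of level $i$. Each has weight at least $e^{-Ci^2}$, and their total weight is
$$\prod_{h<j}(1-w_h)=\frac{1-\mu_0}{1-\mu_{j-1}}\ge\frac12.\tag{10}$$

In the coordinate $z$, a child has radius at most $k^{-6}$, because $u_{i+Q}\ge29u_i$. The guards have $|z|\ge k^7$, because $k$ is even. Since $a_j\ge2/k$, the centre of a child is at distance at least $r_ik^{-9}\ge e^{-19u_i}$ from the support outside that child. By (8), and directly for the first $Q$ levels,
$$\text{the centre of a level }i\text{ cell is at distance at least }b_{i-1}^{-1/4}\text{ from the support outside the cell.}\tag{11}$$

The total mass of $\nu$ lies between 1 and $C$. Let $P$ be its normalization. Its Bayes rule is $\operatorname{sgn}(x+1/2)$, and its support stays at distance at least $1/4$ from $-1/2$. Hence opt is the Bayes risk. The excess error of a classifier is the integral of $|E[y\mid x]|$ over the set where it differs from the Bayes rule.

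**Good samples.** Call a sample *good* if

- $|\hat P(S\times\{y\})-P(S\times\{y\})|\le\ell^{-3/8}$ for all intervals $S$ and both labels;
- it has at most $1.1N$ distinct inputs;
- for at least $0.9N$ gaps, both endpoints occur in it with both labels.

A sample is good with probability tending to one. The first condition follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, items 1–3 have at most $\sqrt\ell$ atoms, and item 5 produces on average at most $3\epsilon\ell=o(N)$ examples. For the third, a given labelled anchor is missed with probability at most $e^{-1/(C\sqrt\epsilon)}\to0$. Markov's inequality gives both conditions.

Every labelled atom in a cell or at $x_-$ has probability at least $\ell^{-1/5}/C\ge\ell^{-1/4}$, by the choice of $\alpha$. In a good sample its empirical mass is therefore correct up to a factor $1\pm\ell^{-1/8}$. Note that $\ell^{-1/8}\le1/k_i$ for all $i$.

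### 4.2 Intermediate radii

Fix a good sample, and write $f=f_{D,R}$ and $\phi(x,y)=yV'(yf(x))$. Optimality gives $\hat E[\phi(g-f)]\ge0$ for all $g\in\mathcal H_R$. Convexity gives $\phi f\ge V(yf)-V(0)\ge-V(0)$. Taking first $g=0$ and then $g$ on the boundary of the ball, we get
$$\hat E|\phi f|\le2V(0),\qquad|\hat E[\phi g]|\le V(0)\|g\|_{\mathcal H}/R\quad(g\in\mathcal H).\tag{12}$$
Splitting according to whether $|f|\le T$ gives, for every set $S$ and every $T>0$,
$$\hat E[|\phi|1_S]\le L_T\hat P(S)+2V(0)/T.\tag{13}$$
In particular $\hat E|\phi|\le C$.

We call $f$ *straight* on a cell of level $i$ if, for some affine function $\lambda$, it is within $k_i^{-1/2}$ of $\lambda(-a_j)$ on the left child, of $\lambda(0)$ on the right child, and of $\lambda(1)$ at the lever.

**Lemma 3.** *If $R\le R_{i+1}$, then $f$ is straight on every cell of level $i$.*

**Proof.** Let $k=k_i$. At a guard where $|f|>k^9$, one of the two labels has $|\phi|\ge L_{k^9}$. This labelled atom has empirical mass at least $k^{-10}/(CL_{k^9})$. By (12), $|f|\le Ck^{10}$ at every guard.

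Let $\tau$ be the Taylor polynomial of $f$ of degree less than $k$ at the centre. By Lemma 1(a) and (7), on the cell
$$|f-\tau|\le Ce^{-ku_i/2}\le1/k.$$
Interpolation at $k$ Chebyshev nodes has Lebesgue constant at most $2k$, so $|\tau|\le Ck^{11}$ on the cell.

Markov's polynomial inequality says that differentiation multiplies the sup norm on $[-1,1]$ by at most the square of the degree. Applying it twice and passing to the coordinate $z$, we get $|d\tau/dz|\le Ck^5$ and $|d^2\tau/dz^2|\le C/k$. The children have radius at most $k^{-6}$ in this coordinate. The tangent of $\tau$ at $z=0$ therefore serves as $\lambda$, with error $C/k\le k^{-1/2}$. QED.

**Lemma 4.** *Let $i\le\Lambda$, $j=\lceil i/Q\rceil$ and $R\ge R_i$. Then $f(x_-)>-\mu_j$. If moreover $f$ is straight on a cell of level $i$, then $f\le-\mu_j$ on its left child.*

**Proof.** Drop the indices from $k_i,u_i,r_i,a_j,p_j,w_j,\mu_j$, and write $b=b_{i-1}$. Consider a cell of level $i$ with centre $c$ and weight $W$. Put
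$$n=\lceil76\sqrt b\,u\rceil,\qquad\chi(x)=\big(1-(x-c)^2/4\big)^n.$$
By (7), $|z|\le2e^{17u}$ on $[-1,1]$. By (11), $\chi\le e^{-19u}$ on the support outside the cell, so $\chi$ and $|z|\chi$ are at most $2/k$ there. Where $|z|\le2$, we have $1-\chi\le nr^2k^{-16}\le1/k$.

Since $u\le b^i$ and $i\le\log b$, we have $\log n\le C\log^2b$. By Lemma 1(b), each of $\chi$ and $z\chi$ is within $1/k$ of a function of norm at most
$$\exp(C\sqrt b\,u\log^2b)\le R_i/k.$$
Hence (12) gives
$$|\hat E[\phi\chi]|\le C/k,\qquad|\hat E[\phi z\chi]|\le C/k.\tag{14}$$

We now discard the negligible terms of (14).

- Points outside the cell contribute at most $C/k$.
- By (13) with $T=k^9$, the guards of the cell contribute at most $Ck^{-9}$ to $\hat E|\phi|$. Since $|z|\le k^8$ on them, they contribute at most $C/k$ to (14).
- The guards of descendants have $|z|\le2$. In the same way they contribute at most $C\sum_{h>i}2^hk_h^{-9}\le C/k$.

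On the remaining atoms, replace $\chi$ by 1, replace $z$ by $-a$, 0 or 1, and replace empirical masses by true masses. Each replacement costs at most $C/k$.

Let $\Sigma_L,\Sigma_R,\Sigma_1$ be the integrals of $\phi/W$ against $\nu$ over the left child, the right child and the lever, with guards omitted. We have shown that
$$|\Sigma_L+\Sigma_R+\Sigma_1|\le ap\mu,\qquad|\Sigma_1-a\Sigma_L|\le ap\mu,\tag{15}$$
because $C/(kW)\le ap\mu$ by (8) and (9). For the same reason, $k^{-1/2}\le\mu/4$.

Suppose that $f$ is straight and exceeds $-\mu$ somewhere on the left child. Then $\lambda(-a)>-5\mu/4$, and $f\ge-3\mu/2$ on the whole left child. The function $t\mapsto yV'(yt)$ is nondecreasing, so (6) gives $\Sigma_L\ge-3p\mu$. By (15),
$$\Sigma_1\ge-4ap\mu,\qquad\Sigma_R\le8p\mu.$$

Since $w=10ap\mu$, the first inequality says that $V'(f)\ge-2/5$ at the lever. Thus $f>t_0$ there, and $\lambda(1)\ge t_0-\mu$. The right child has weight at least $pW$, so the second inequality and (6) show that $f<10\mu$ somewhere on it. Thus $\lambda(0)\le11\mu$. As $at_0=25\mu$, we obtain
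$$\lambda(-a)=(1+a)\lambda(0)-a\lambda(1)\le22\mu-25\mu+\mu=-2\mu,$$
a contradiction.

Finally, centre $\chi$ at the isolated atom $x_-$. The same argument gives $|V_{-\epsilon}'(f(x_-))|\le C/k<\mu/2$. By (6), $f(x_-)>-\mu$. QED.

### 4.3 Large and small radii

Beyond the last level the guards no longer control $f$. We use instead the number of terms in its kernel expansion.

**Lemma 5.** *For every $R$, either $f<-1$ on at least one tenth of $U_0$, or $f$ is straight on every cell of level $\Lambda$.*

**Proof.** On the axis, write
$$F(x)=e^{x^2/2\sigma^2}f(x)=\sum_{h=1}^Mc_he^{\kappa_hx},\qquad|\kappa_h|\le\sigma^{-2},\quad M\le\min(\ell,1.1N).$$
At an anchor observed with both labels, $|f|\le V(-|f|)\le\ell I_{emp}[f]\le\ell V(0)$. Choose $B=C\ell\ge e^{1/2\sigma^2}$ so that $|F|<B$ at all these anchors.

The function $F-B$ is a nonzero combination of at most $M+1$ real exponentials, so it has at most $M$ real zeros. A gap between two such anchors in which $F$ exceeds $B$ contains two zeros in its interior. Hence $F\le B$ throughout at least $0.9N-0.55N=0.35N$ gaps. If the first alternative of the lemma fails, then $|F|\le B$ on at least one quarter of $U_0$.

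This set has length at least $1/40$, so it contains $2^M$ points at mutual distances at least $\eta=2^{-M}/80$. Put $F_0=F$ and
$$F_h=F_{h-1}'-\kappa_hF_{h-1}=e^{\kappa_hx}(e^{-\kappa_hx}F_{h-1})',$$
so that $F_M=0$. Suppose $|F_{h-1}|\le B'$ at $2n$ points which are $\eta$-separated. The mean value theorem on disjoint consecutive pairs gives $n$ points, again $\eta$-separated, where $|F_h|\le CB'/\eta$. Thus, for each $h$, $|F_h|\le Be^{CM^2}$ at some point.

Integrating the definition of $F_h$ gives, for sup norms on $[-1,1]$,
$$\|F_{h-1}\|_\infty\le C\big(Be^{CM^2}+\|F_h\|_\infty\big).$$
Descending from $h=M$, we bound $F_0$ and $F_1$ and conclude that $|f'|\le e^{C\ell^2}$. By (7), $f$ oscillates by at most $2e^{C\ell^2-\ell^3}$ on a cell of level $\Lambda$. It is therefore straight there, with $\lambda$ constant. QED.

For bounded radii we use the approximate mirror symmetry of $P$. Recall that $R_1$ does not depend on $\ell$.

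**Lemma 6.** *For all large $\ell$, all good samples, all $R\le R_1$ and all $\theta$, the classifier $\operatorname{sgn}(f-\theta)$ differs from the Bayes rule on a subset of $U\cup(-U)$ of length at least $|U|/2$.*

**Proof.** Otherwise there are counterexamples with $\ell\to\infty$. Pass to a subsequence along which $R\to R_\infty$, $\theta/R$ converges in $[-\infty,\infty]$, $f\to f_\infty\in\mathcal H_{R_1}$ uniformly, and $\hat P\to P_\infty$ weakly.

Since $\epsilon\to0$ and the samples are good, $P_\infty$ is invariant under $(x,y)\mapsto(-x,y)$. On $U_0$ it is a positive multiple of Lebesgue measure, with label mean zero. Its overall label mean is positive.

The gradients $v=\hat E[\phi K(\cdot,x)]$ converge in $\mathcal H$ to $v_\infty=\int K(\cdot,x)\,d\zeta(x)$, where
$$\zeta(dx)=\sum_yyV'(yf_\infty(x))\,P_\infty(dx,y).$$
We claim that $\zeta\ne0$. Otherwise $V_0'(f_\infty)=0$ on $U_0$. Then $f_\infty$ vanishes on $U_0$, and by analyticity on the whole axis. The total mass of $\zeta$ is then $-E_{P_\infty}y\ne0$, a contradiction. Since $\mathcal H$ is dense in $C(X)$, it follows that $v_\infty\ne0$.

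Optimality on the ball now gives
$$f/R=-v/\|v\|_{\mathcal H}\longrightarrow g:=-v_\infty/\|v_\infty\|_{\mathcal H},$$
so $f_\infty=R_\infty g$. Every other $h\in\mathcal H_{R_\infty}$ has $\langle v_\infty,h-f_\infty\rangle>0$. Hence $f_\infty$ is the unique minimizer of the risk under $P_\infty$ on this ball. By symmetry $f_\infty$ is even, and so are $\zeta$ and $g$.

On the real line, $g$ is a nonzero multiple of the convolution of $\zeta$ with a Gaussian. It is analytic and nonconstant, so it takes each value only finitely often on $U$. For almost every $x\in U$, the classifier therefore eventually gives $x$ and $-x$ the same label, and is wrong at one of them. The length of the set in question tends to $|U|$, a contradiction. QED.

### 4.4 Comparing convergence rates

The preceding lemmas cover all radii.

**Theorem 2.** *Let $V$ be regular. For every large $\ell$ there is a distribution whose Bayes rule is a halfspace with margin $1/4$ and for which, with probability tending to one,*
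$$\inf_{R>0,\ \theta\in\mathbb R}\mathrm{err}(f_{D,R}-\theta)\ \ge\ \mathrm{opt}+\frac{\log\log^*\ell}{C\log^*\ell}.$$
*Consequently*
$$\mathcal E_\ell(V)\asymp\frac{\log\log^*\ell}{\log^*\ell}.$$

**Proof.** Fix a good sample from $P$. We show that the excess error is at least $\epsilon/C$ for all $R$ and $\theta$. For $R\le R_1$ this is Lemma 6. Otherwise, let $i\le\Lambda$ be the largest index with $R_i\le R$, and let $j=\lceil i/Q\rceil$.

If $\theta\le-\mu_j$, Lemma 4 shows that $x_-$ is misclassified, which costs $\epsilon/C$.

Let $\theta>-\mu_j$. If $f<-1$ on one tenth of $U_0$, that set is misclassified, which again costs $\epsilon/C$. Otherwise $f$ is straight on every cell of level $i$, by Lemma 3 if $i<\Lambda$ and by Lemma 5 if $i=\Lambda$. By Lemma 4, the left children of all these cells are misclassified. By (9) and (10), this costs at least $p_j\mu_j/C\ge\epsilon/C$.

The excess error is nonnegative on all samples, because opt is the Bayes risk. Taking expectations and using Theorem 1 gives the last statement. QED.

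**Remark.** For every $\lambda>0$, the minimizer of $I_{emp}[f]+\lambda\|f\|_{\mathcal H}^2$ equals $f_{D,R}$ for some $R$. The lower bound therefore covers kernel ridge regression and kernel logistic regression with any rule for choosing $\lambda$.

Table 1 collects the results.

**Table 1.** Worst case excess error for a fixed Gaussian kernel, with tuned radius and threshold.

| loss | $\mathcal E_\ell$ | examples for accuracy $\epsilon$ |
|---|---|---|
| hinge | $O(\ell^{-1/2}\log^{d+1}\ell)$ | at most $\epsilon^{-2}$, up to logarithms |
| square, logistic, squared hinge | $\Theta(\log\log^*\ell/\log^*\ell)$ | tower of height $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ |

## 5 Conclusion

A hypothesis space need not approximate the minimizer of the expected risk in order to classify well. For every calibrated convex loss and universal kernel, a finite list of radii, independent of the distribution, contains one which competes with the best margin classifier to a given accuracy. In this sense all these losses are alike. Their sample complexities are very different: for a fixed Gaussian kernel, the hinge loss needs polynomially many examples, while the square and logistic losses need a tower.

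The lower bound is an asymptotic worst case statement, and its distribution depends on $\ell$. It also uses the fact that the width is fixed, and we make no such claim for methods which tune the width. We leave open the exact rate for other kernels and for losses of faster than polynomial growth, such as the exponential loss.
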